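\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Sharp Limits of Post-Lasso Selection\\ under Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cut-off on the Lasso solution path should keep the $m_0$ relevant variables that enter before the first noise variable, and it should not pass the last relevant variable. Jeng, Peng and Lu proposed this criterion, studied it under orthogonal design, and asked about general designs. We determine how far their guarantee can be extended, for sparse Gaussian linear models with variables ranked by first entry. In the worst case over designs with sparse condition number at most $\kappa$, where $\kappa$ is bounded and $m_0\to\infty$, the largest proportion of the $m_0$ variables that can be kept is asymptotically $(1+\gamma)/(1+\gamma+\gamma^2)$. Here $\gamma=\Lambda(\kappa)(\log m_0)^2/\pi^2$, and $\Lambda(\kappa)$ equals $(\sqrt\kappa-1)^2$ for $\kappa\le16$ and $3\kappa/4-3$ otherwise. The orthogonal-design guarantee therefore extends to the whole class if and only if $(\kappa-1)\log m_0\to0$. The lower bound applies to every procedure and uses only perfectly separated paths. An explicit cut-off, which uses $\kappa$ and the noise variance and allows more variables than observations, attains it.
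\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a response vector of length $n$ follows the model
\begin{equation}\label{model}
\y=\X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\I),
\end{equation}
where the fixed design $\X$ has columns $x_1,\dots,x_p$ of unit norm. The variables in $S=\{j:\beta_j^*\ne0\}$ are called relevant, the others are noise variables, and $s=|S|$. The Lasso estimate \citep{Tib96} is
\begin{equation}\label{lasso}
\hat\beta(\lambda)=\argmin_\beta\ \tfrac12\|\y-\X\beta\|^2+\lambda\|\beta\|_1 .
\end{equation}
Variable $j$ enters the solution path at $\sup\{\lambda:\hat\beta_j(\lambda)\neq0\}$, which we take to be zero if it never enters. We rank the variables by decreasing entry value and break ties by index. A variable thus keeps its position if it later leaves the active set, as on the ever-active path of \citet{Fit15}. Let $m_0$ be the number of variables ranked before the first noise variable, and let $m_1$ be the position of the last relevant variable, with $m_1=0$ if $s=0$. Then $m_0\le s\le m_1$.

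Several methods decide where to stop on such a path. \citet{Loc14} introduced the covariance test, and \citet{Gse16} built sequential stopping rules on it. \citet{Fit15} obtained selective $p$-values that control $P(\hat k>m_1)$ for a cut-off $\hat k$ under arbitrary designs. This controls over-selection, but it does not say how many variables are retained.

\citet{JPL18} added the requirement that the cut-off should nearly reach the indistinguishable region between $m_0$ and $m_1$. For their Q-statistic Variable Selection (QVS) procedure, their theorems state that
\begin{equation}\label{JPL}
P(\hat k\le m_1)\to1\qquad\text{and}\qquad P\{\hat k\ge(1-\delta)m_0\}\to1
\end{equation}
for every $\delta>0$. They work under orthogonal design and assume exact exponential laws for certain covariance statistics, together with $s=o(m)$ and $m_0\gg\sqrt{\log m}$, where $m=\min(n-1,p)$. They deduce that the separation point is consistently estimated when $m_0=m_1$, and they leave non-orthogonal designs as an open direction.

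Related results do not settle this question. \citet{Su17}, \citet{Su18} and \citet{Wan20} locate early false discoveries for designs with independent Gaussian entries. For fixed designs with bounded sparse condition number, the Lasso model at one sufficiently large $\lambda$ has size $O(s)$ \citep{ZH08,Fou20}. The positions $m_0$ and $m_1$, however, depend on the whole history of the path, and a cut-off has to be found from the data.

In this paper, we find the best proportion that can replace $1-\delta$ in (\ref{JPL}) for sufficiently sparse models over all designs with sparse condition number at most $\kappa$. Define
\begin{equation}\label{rho}
\Lambda(\kappa)=\begin{cases}(\sqrt\kappa-1)^2,&1\le\kappa\le16,\\ \frac34\kappa-3,&\kappa>16,\end{cases}
\qquad
\gamma_M=\frac{\Lambda(\kappa)\log^2M}{\pi^2},\qquad
\rho_M=\frac{1+\gamma_M}{1+\gamma_M+\gamma_M^2}.
\end{equation}
For bounded $\kappa$ and $m_0=M\to\infty$, the answer is $\{1+o(1)\}\rho_M$. We construct a design on which no procedure does better, and we give a cut-off that does as well on every design in the class. In particular, (\ref{JPL}) can fail for all procedures even though the eigenvalues of $\X^\top\X$ all tend to one and the path separates relevant from noise variables perfectly.

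The squared logarithm comes from the maximal inequality for orthogonal series of \citet{Rad22} and \citet{Men23}. Matrices of Hilbert type are the classical extremal examples for that inequality \citep{KP70,Ben76}, and the constant $1/\pi$ is known from triangular truncation \citep{Mat93}. We borrow these ideas, and also the device of comparing the Lasso with its noiseless version \citep{vdG18,Bel18}. Our contribution is the exact limit (\ref{rho}) for selection on the noisy path.

\section{Method and Theory}\label{sec:theory}

For $q\le p$, let $\mathcal D(p,q,\kappa)$ be the class of designs with $p$ columns of unit norm, and any number of rows, that have two properties. First, (\ref{lasso}) has a unique solution for every response and every $\lambda>0$. This holds for columns in general position \citep{Tib13}. Second, for some $a>0$,
\begin{equation}\label{SRC}
a\|v\|^2\le\|\X v\|^2\le\kappa a\|v\|^2\quad\text{whenever $v$ has at most $q$ non-zero entries.}
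\end{equation}
This is the sparse Riesz condition of \citet{ZH08}. It allows $p$ to be much larger than $n$. For $q=p$, it says that $\X^\top\X$ has condition number at most $\kappa$.

Our procedure takes $\sigma$ and $\kappa$ as known. Fix $\delta\in(0,1)$ and a sequence $L\to\infty$, which may grow arbitrarily slowly. Let $\Psi(x)=P\{|N(0,1)|>x\}$, and determine $\lambda_*$ by $\Psi(\lambda_*/\sigma)=L/p$. Let $N$ be the number of variables whose entry value exceeds $\lambda_*$. The cut-off position is the discounted count
\begin{equation}\label{rule}
\hat k_*=\lfloor(1-\delta)\rho_NN\rfloor\ \text{ if }N\ge L^2,\qquad \hat k_*=0\ \text{ otherwise}.
\end{equation}
We study it as $p\to\infty$ under the condition
\begin{equation}\label{cond}
\X\in\mathcal D(p,q,\kappa),\qquad 1\le\kappa\le\bar\kappa,\qquad L\to\infty,\qquad \max(s,L^2)\le q/\log^5p,
\end{equation}
where $\bar\kappa$ is a constant and $\kappa$ may depend on $p$. Nothing is assumed about the sizes of the non-zero coefficients. The limits below are uniform over the designs and coefficients allowed by (\ref{cond}). We begin with over-selection.

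\begin{theorem}\label{thm:m1}
Under model (\ref{model}) and condition (\ref{cond}), the cut-off (\ref{rule}) satisfies
\[
P(\hat k_*\le m_1)\to1 .
\]
\end{theorem}

Section \ref{sec:pf1} contains the proof. It bounds the number of noise variables that enter after the last relevant variable and before $\lambda_*$. The second result describes what the cut-off retains.

\begin{theorem}\label{thm:m0}
Under model (\ref{model}) and condition (\ref{cond}), the cut-off (\ref{rule}) satisfies
\[
P\big\{m_0\ge L^2,\ \hat k_*<\lfloor(1-\delta)\rho_{m_0}m_0\rfloor\big\}\to0 .
\]
\end{theorem}

Theorem \ref{thm:m0} is proved in Section \ref{sec:pf2}. For orthogonal designs we have $\rho_M=1$. When $s\le p/\log^5p$, we then obtain (\ref{JPL}) from the Gaussian model itself, with any diverging lower bound on $m_0$ in place of $m_0\gg\sqrt{\log m}$.

Our main result shows that the discount $\rho_{m_0}$ cannot be improved. From now on, a cut-off is any function of the data. It may be randomized and may depend on $\X$ and $\sigma$.

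\begin{theorem}\label{thm:lower}
Fix $\bar\kappa\ge1$ and $\delta\in(0,1)$. For all sufficiently large $M$, all $\kappa\in[1,\bar\kappa]$ and all $p\ge M$, there exist an integer $k\le(1+\delta)\rho_MM$, a $p\times p$ design in $\mathcal D(p,p,\kappa)$, and two coefficient vectors whose distributions $P_0$ and $P_1$ under (\ref{model}) satisfy
\[
P_0(m_0=m_1=s=k)\ge1-\delta,\qquad P_1(m_0=m_1=s=M)\ge1-\delta,
\]
and, for every cut-off $\hat k$,
\begin{equation}\label{lower}
P_0(\hat k>m_1)+P_1(m_0=M,\ \hat k\le k)\ge1-\delta .
\end{equation}
\end{theorem}

The construction is given in Section \ref{sec:pf3}. It has three layers of variables, with sizes roughly in the ratio $1:\gamma_M:\gamma_M^2$ when $\kappa$ is close to one. The first layer has the largest effects. While it is being fitted, its shrinkage bias briefly pulls each second-layer variable into the active set, so the first two layers take the top $k$ positions. Later the second layer is fitted for its own effects, and its bias pulls in the third layer. This happens whether the third-layer coefficients are zero or tiny. In the first case a cut-off must stop by position $k$. In the second case it should continue to position $M$.

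The three theorems identify the minimax proportion. Fix $\alpha\in(0,1/2)$. Let $r^*$ be the supremum of all $r$ such that every design in $\mathcal D(p,q,\kappa)$ admits a cut-off with
\[
P(\hat k>m_1)\le\alpha\quad\text{and}\quad P(m_0=M,\ \hat k<rM)\le\alpha\qquad\text{whenever }s\le q/\log^5p .
\]

\begin{corollary}\label{cor:minimax}
If $\kappa$ is bounded, $M\to\infty$ and $M\le q/\log^5p$, then $r^*/\rho_M\to1$. In particular, $r^*\to1$ if and only if $(\kappa-1)\log M\to0$.
\end{corollary}

For example, $r^*\to2/3$ when $(\sqrt\kappa-1)\log M\to\pi$, and $r^*\sim\pi^2/\{\Lambda(\kappa)\log^2M\}$ for fixed $\kappa>1$.

The coefficients that we use to reach the exact constant span a very wide range. Our last result shows that coefficients within a constant multiple of the usual threshold $\sigma\sqrt{\log p}$ already rule out any given positive proportion.

\begin{corollary}\label{cor:moderate}
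Fix $\kappa>1$ and $\delta\in(0,1)$. There are constants $M_1$ and $C_1$ such that, for every multiple $M$ of $M_1$ and every $p\ge M$, the conclusions of Theorem \ref{thm:lower} hold with the bound on $k$ replaced by $k\le\delta M$, and with all coefficients at most $C_1\sigma\sqrt{\log p}$ in absolute value.
\end{corollary}

Both corollaries are proved in Section \ref{sec:pf4}.

\section{Conclusion and Discussion}

We have found the asymptotically exact worst-case cost of correlation for stopping between the first noise variable and the last relevant variable, in sparse models with bounded sparse condition number. The obstacle is a property of the Lasso ranking. It cannot be removed by a better calibration of the covariance or Q statistics, because Theorem \ref{thm:lower} covers every use of the data. Over the whole class of designs, an extension of (\ref{JPL}) requires $\kappa-1=o(1/\log m_0)$, and under (\ref{cond}) this is also sufficient.

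The results are asymptotic and concern the worst case. The cut-off (\ref{rule}) can be conservative for a particular design, and we have not studied its finite-sample behavior. The lower bound relies on variables leaving the active set and on very small non-zero coefficients. It would be useful to find the optimal proportion when either feature is excluded, and to adapt to unknown $\kappa$ and $\sigma$.

\section{Appendix}

We set $\sigma=1$. The letter $C$ denotes constants that may depend on $\bar\kappa$. A function \emph{reaches} level $h$ if its absolute value is at least $h$ somewhere. We write $P_B$ for the projection onto the span of the columns indexed by $B$.

In Sections \ref{sec:prelim}--\ref{sec:pf2} we work along an arbitrary sequence of models satisfying (\ref{cond}), which gives the stated uniformity. There we put
\[
M=\max(s,L^{3/2}),\quad \gamma=\gamma_M,\quad \psi=(1+\gamma)M,\quad b=\kappa a,\quad c=\sqrt{ab},\quad \mu=(\sqrt b-\sqrt a)^2 .
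\]
Note that $1/\bar\kappa\le a\le1\le b\le\bar\kappa$, that $\mu/a=(\sqrt\kappa-1)^2\le\frac43\Lambda(\kappa)$, and that $q\ge M\log^5p$.

\subsection{Preliminaries.}\label{sec:prelim}

We need the Rademacher--Menshov inequality with its leading constant, under a condition on increments only. We include a proof of this version.

\begin{lemma}\label{lem:RM}
Let $I\subset[0,\infty)$ have a smallest element $t_0$, and let $\phi:I\to[0,V]$ be nondecreasing. Suppose that $f:I\to\mathbb R^p$ satisfies $f(t_0)=0$ and $\|f(u)-f(t)\|^2\le\phi(u)-\phi(t)$ for $t\le u$. For any integer $K\ge2$ and $h>\sqrt{V/K}$, the number of coordinates of $f$ that reach $h$ is at most
\[
\frac{V(\log K+C)^2}{\pi^2(h-\sqrt{V/K})^2}.
\]
In particular, for fixed $h$ and $V\le CM$, it is at most $\{1+o(1)\}V\log^2M/(\pi h)^2$.
\end{lemma}

\begin{proof}
We may take $I$ finite and $\phi(t_0)=0$. Regard $f$ as a function of $\phi$, interpolate linearly, and extend it to $[0,V]$ by its last value. Convexity of the squared norm preserves the bound $\|f(x)-f(x')\|^2\le|x-x'|$. A coordinate that reaches $h$ reaches $h-\sqrt{V/K}$ at a multiple of $V/K$. After rescaling to $V=K$, it is enough to prove
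\begin{equation}\label{RM}
\sum_j\max_{k=0,\dots,K}f_j(k)^2\le K(\log K+C)^2/\pi^2 .
\end{equation}

Put $g(k)=f(k)-(k/K)f(K)$ for $0\le k\le K$, and $g(k)=0$ for other integers. Then $\sum_k\|g(k)\|^2\le4K^2$. The sum $A_l=\sum_k\|g(k+l)-g(k)\|^2$ is at most $8K^2$ for $l>K$. For $l\le K$,
\[
A_l\le(K+l)(\sqrt l+l/\sqrt K)^2\le Kl(1+7\sqrt{l/K}).
\]
Let $\hat g(\omega)=\sum_kg(k)e^{ik\omega}$ and $w(\omega)=K^{-1}+2|\sin(\omega/2)|$. All integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. The Fourier series
\[
2|\sin(\omega/2)|=\frac4\pi\sum_{l\ge1}\frac{|e^{il\omega}-1|^2}{4l^2-1}
\]
and Parseval's identity give
\[
\int\|\hat g\|^2w\le4K+\frac4\pi\sum_{l\ge1}\frac{A_l}{4l^2-1}\le\frac K\pi(\log K+C).
\]
Also $\int w^{-1}\le(\log K+C)/\pi$, and $\max_kg_j(k)^2\le(\int|\hat g_j|)^2\le\int w^{-1}\int|\hat g_j|^2w$. Summing over $j$ proves (\ref{RM}) for $g$. Minkowski's inequality and $\|f(K)\|\le\sqrt K$ give it for $f$. For the last claim take $K=\lceil M\log M\rceil$.
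\end{proof}

\emph{The dual path.} We use the time $t=1/\lambda$. For any response $y$, with Lasso solution $\beta(\lambda)$, put
\[
\theta(t)=t\{y-\X\beta(1/t)\},\qquad z(t)=\X^\top\theta(t),\qquad \En(t)=\|\theta(t)\|^2,
\]
and $\theta(0)=0$. The optimality conditions say that $|z_j|\le1$, with $z_j=\mathrm{sign}(\beta_j)$ if $\beta_j\ne0$. The vector $\theta(t)$ is the Euclidean projection of $ty$ onto $\{\theta:\|\X^\top\theta\|_\infty\le1\}$ \citep{TT12}.

Let $0<t<u$, and write $\Delta$ for an increment from $t$ to $u$. The projection inequalities at the two times give
\[
\langle\theta(u),\Delta\theta\rangle/u\le\langle y,\Delta\theta\rangle\le\langle\theta(t),\Delta\theta\rangle/t .
\]
Hence $(u+t)\|\Delta\theta\|^2\le(u-t)\Delta\En$. Since $\theta$ is Lipschitz, it follows that
\begin{equation}\label{energy}
\|\Delta\theta\|^2\le\Delta\En,\qquad\int_t^u\tau\|\dot\theta(\tau)\|^2d\tau\le\tfrac12\Delta\En .
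\end{equation}

\emph{The noiseless path.} From now on, undecorated $\beta,\theta,z,\En$ refer to the response $\X\beta^*$. Suppose first that the design has at most $q$ columns. Put $G=\X^\top\X$ and
\[
d=t(\beta^*-\beta),\qquad f=z-cd=(G-c\I)d .
\]
We have $\theta=\X d$ and $d_jz_j\le0$ for $j\notin S$. Thus $\En=\langle d,z\rangle\le\sqrt s\|d\|\le\sqrt{s\En/a}$. Moreover, $(x-c)^2-\mu x=(x-a)(x-b)\le0$ on $[a,b]$. These facts and the optimality conditions give
\begin{equation}\label{basic}
\En\le s/a,\qquad \|\Delta f\|^2\le\mu\|\Delta\theta\|^2,\qquad |f_j(t)|\ge|z_j(t)|-ct|\beta^*_j| .
\end{equation}
By (\ref{energy}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{local}
\sum_j\max_{t\le\tau\le u}|f_j(\tau)-f_j(t)|^2\le\tfrac12\mu\log(u/t)\,\Delta\En .
\end{equation}
Lemma \ref{lem:RM} with $\phi=\mu\En$ and $K=\lceil CM/h^2\rceil$ shows that, for $0<h\le1$,
\begin{equation}\label{crude}
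\#\{j\notin S:z_j\text{ reaches }h\}\le C\mu sh^{-2}\log^2(M/h).
\end{equation}
For $h_0=1/(4\log p)$, the right side is at most $CM\log^4p=o(q)$.

Now allow more than $q$ columns. Suppose that $q-s$ noise variables reach $h_0$, and take the first $q-s$ to do so. Until the last of them reaches $h_0$, all other noise variables have $|z_j|\le h_0$ and zero coefficients. The path up to that time is thus the path of a design with $q$ columns, which contradicts (\ref{crude}). Consequently, the whole noiseless path is that of the sub-design formed by $S$ and the variables that reach $h_0$. We define $f$ on this sub-design. Then (\ref{basic}) and (\ref{local}) remain valid, and so does (\ref{crude}) for $h\ge h_0$.

\subsection{Proof of Theorem \ref{thm:m1}.}\label{sec:pf1}

Fix $\eta\in(0,1/8)$. The constants $C$ do not depend on $\eta$. For $t_1\ge0$ define
\begin{align*}
F(t_1)&=\{j\notin S:|z_j(t)|\ge1-\eta\text{ for some }t\ge t_1\},\\
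U(t_1)&=\{j\in S:|z_j(t)|<1-\eta\text{ for all }t\le t_1\}.
\end{align*}

\begin{lemma}\label{lem:count}
Uniformly in $t_1$,
\[
|F(t_1)|\le\frac{\gamma^2}{1+\gamma}s+|U(t_1)|+\{C\eta+o(1)\}\psi .
\]
\end{lemma}

\begin{proof}
By passing to subsequences, it suffices to treat three cases.

\emph{Case 1: $\gamma$ is bounded.} Then $a,b,c\to1$, $\mu\to0$ and $\mu\log^2M/\pi^2=a\gamma$. Put $\En_1=\En(t_1)$. Let $Y$ be the set of $j$ for which $f_j$ reaches $\eta$ on $[\eta t_1,t_1]$. By (\ref{basic}) and (\ref{local}), $|Y|=o(M)$.

For $j\in F(t_1)\setminus Y$, the function $f_j-f_j(t_1)$ reaches $1-2\eta$ after $t_1$. Lemma \ref{lem:RM} with $V=\mu(s/a-\En_1)$ gives
\begin{equation}\label{after}
|F(t_1)|\le\gamma(s-\En_1)+\{C\eta+o(1)\}\psi .
\end{equation}

Next let $j\in S\setminus\{U(t_1)\cup Y\}$, and choose $t\le t_1$ with $|z_j(t)|\ge1-\eta$. If $t|\beta^*_j|\le\eta$, then $|f_j(t)|\ge1-3\eta$. By Lemma \ref{lem:RM} with $V=\mu\En_1$, there are at most $\{1+o(1)\}\gamma\En_1/(1-3\eta)^2$ such $j$.

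If instead $t|\beta^*_j|>\eta$, then $ct_1|\beta_j^*|\ge1-2\eta$. This is immediate when $t\le\eta t_1$, and it follows from (\ref{basic}) and $j\notin Y$ when $t>\eta t_1$. At time $t_1$, either $|z_j|=1$, or $\beta_j=0$ and $z_j=ct_1\beta_j^*+f_j$. In both cases $|z_j(t_1)|\ge1-3\eta$, so there are at most $b\En_1/(1-3\eta)^2$ such $j$. Therefore
\begin{equation}\label{before}
s-|U(t_1)|\le(1+\gamma)\En_1+\{C\eta+o(1)\}\psi .
\end{equation}
Multiplying (\ref{before}) by $\gamma/(1+\gamma)$ and adding (\ref{after}) proves the claim.

\emph{Case 2: $\gamma\to\infty$ and $\kappa\le16$.} It now suffices to show
\begin{equation}\label{large}
|F(0)|\le\gamma s+\{C\eta+o(1)\}\psi .
\end{equation}
This follows from (\ref{basic}) and Lemma \ref{lem:RM} with $V=\mu s/a=\Lambda(\kappa)s$.

\emph{Case 3: $\kappa>16$.} We again prove (\ref{large}), this time using $|\Delta z_j|\le2$. Put $w=(\sqrt\kappa-4)/2$, so that $\mu\ge cw$. Monotonicity of the subdifferential of the absolute value gives $\Delta z_j\Delta d_j\le\Delta z_j\,\beta_j^*\Delta t$, and the right side is zero for $j\notin S$. Since $\|\Delta\theta\|^2=\sum_j\Delta z_j\Delta d_j$, we get from (\ref{energy}) and (\ref{basic}) that
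\begin{equation}\label{split}
\sum_{j\notin S}(\Delta f_j)^2\le(\mu-cw)\Delta\En+\sum_{j\in S}\Gamma_j,\qquad \Gamma_j=cw\Delta z_j\Delta d_j-(\Delta f_j)^2 .
\end{equation}
As $c\Delta d_j=\Delta z_j-\Delta f_j$, completing the square gives $\Gamma_j\le(w+w^2/4)(\Delta z_j)^2\le4w+w^2$.

Call $\{t:1/M\le t|\beta_j^*|\le M\}$ the window of $j\in S$. After its window we have $z_j=\mathrm{sign}(\beta^*_j)$, because $|d_j|\le\sqrt s/a<M$. Thus $\Gamma_j\le0$ on intervals after the window. On intervals before it, $\Gamma_j\le2cw|\beta^*_j|\Delta t$.

Take a grid $(u_l)_{l\in\mathbb Z}$ with $\log(u_l/u_{l-1})=\log^{3/2}M$. By averaging over shifts, we can choose it so that at most $2s/\sqrt{\log M}$ windows contain a grid point. If $n_l$ windows meet $[u_{l-1},u_l]$, then $\sum_ln_l\le s+o(M)$. By (\ref{split}), the noise coordinates of $f$ satisfy the assumption of Lemma \ref{lem:RM} on the grid together with $0$, where $\phi(0)=0$ and
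\[
\phi(u_l)=(\mu-cw)\En(u_l)+(4w+w^2)\sum_{i\le l}n_i+2cw\sum_{j\in S}\min(u_l|\beta_j^*|,1/M).
\]
This function is bounded by
\[
\{(\sqrt\kappa-1)^2-w\sqrt\kappa+4w+w^2\}s+o(M)=\Lambda(\kappa)s+o(M).
\]
Hence at most $\gamma s+\{C\eta+o(1)\}\psi$ noise coordinates reach $1-2\eta$ on the grid. By (\ref{local}), at most $C\eta^{-2}s\log^{3/2}M=o(\psi)$ coordinates ever move by $\eta$ from their value at the preceding grid point. This proves (\ref{large}).
\end{proof}

We now pass to the observed response. Let $\hat z$ be the dual path of $\y$. Let $Z(\lambda)$ be the set of $j$ such that $|\hat z_j(t)|=1$ and $|z_j(t)|\le1-\eta$ for some $t\le1/\lambda$.

\begin{lemma}\label{lem:noise}
$|Z(\lambda_*)|=o_p(\psi)$.
\end{lemma}

\begin{proof}
Put $t_*=1/\lambda_*$ and $\omega=\frac14\log L$. Since $L\le\sqrt p$, we have $\{1-o(1)\}\log p\le\lambda_*^2\le2\log p$ and $\omega\le\lambda_*^2/4$. We use the Gaussian tail bounds
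\begin{equation}\label{tail}
\Psi(\lambda_*-x)\le Ce^{\lambda_*x}\frac Lp\quad(0\le x\le\lambda_*/2),\qquad E\{|N(0,1)|-x\}_+^2\le\frac{2\Psi(x)}{x^2}\quad(x>0).
\end{equation}

\emph{Step 1: splitting the noise.} Let $B$ consist of $S$ and the variables for which $z_j$ reaches $1/8$. This set is not random, and $|B|\le C\psi$ by (\ref{crude}). Put $e=P_B\epsilon$ and $W=\X^\top(\epsilon-e)$. The vector $W$ is independent of $e$, vanishes on $B$, and has coordinates of variance at most one. With probability tending to one, $\|e\|^2\le C\psi$. We condition on such an $e$.

Let $\tilde\beta,\tilde\theta,\tilde z$ refer to the response $\X\beta^*+e$. Projections are contractions, so $\|\tilde\theta(t)-\theta(t)\|\le t\|e\|$. For any set $J$ of at most $q$ variables and any $t\le t_*$, this and (\ref{energy}) give
\begin{align}
\sum_{j\in J}|\tilde z_j(t)-z_j(t)|^2&\le C\psi/\lambda_*^2,\label{point}\\
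\sum_{j\in J}\max_{t\le t_*}|\tilde z_j-z_j|^2&\le2b\int_0^{t_*}t\|e\|\big(\|\dot\theta\|+\|\dot{\tilde\theta}\|\big)dt\nonumber\\
&\le bt_*\|e\|\big(\|\theta(t_*)\|+\|\tilde\theta(t_*)\|\big)\le C\psi/\lambda_* .\label{unif}
\end{align}
Because $J$ is arbitrary, these bounds count the large terms among all $p$ variables whenever the resulting count is below $q$. That is the case in each use below.

Put $\bar z_j=\max_{t\le t_*}|\tilde z_j(t)|$, and define
\[
D_1=\{j:\max_{t\le t_*}|\tilde z_j-z_j|>\eta/2\},\qquad B'=\{j:\bar z_j>\lambda_*^{-2}\}.
\]
By (\ref{unif}), $|D_1|=o(\psi)$. Since $\lambda_*^{-2}\ge2h_0$, (\ref{crude}) and (\ref{unif}) give $|B'|\le CM\log^4p$. Outside $B\cup D_1$ we have $\bar z_j\le1/4$. Hence the set
\[
D_2=\{j\notin B\cup D_1:|W_j|>\lambda_*(1-\bar z_j)-\omega/\lambda_*\}
\]
satisfies $E|D_2|\le|B'|\Psi(\lambda_*/2)+CLe^\omega=o(M)$.

\emph{Step 2: a fixed value of $\lambda$.} For $\lambda\ge\lambda_*$, evaluate the dual paths at $t=1/\lambda$, and put
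\[
v(\lambda)=\hat\beta(\lambda)-\tilde\beta(\lambda),\qquad R_j(\lambda)=\{|W_j|-\lambda(1-|\tilde z_j|)\}_+ .
\]
We have $R_j=0$ on $B$. By (\ref{point}), at most $C\psi/\lambda_*^2$ variables outside $B$ have $|\tilde z_j|>1/4$, and each has $ER_j^2\le1$. By (\ref{tail}), the remaining variables in $B'$ contribute at most $|B'|e^{-\lambda_*^2/4}$ to $E\|R\|^2$, and those outside $B'$ contribute at most $CL/\lambda_*^2$. Thus
\begin{equation}\label{ER}
E\|R(\lambda)\|^2\le C\psi/\lambda_*^2 .
\end{equation}
The optimality conditions give
\begin{equation}\label{KKT}
\lambda(\hat z-\tilde z)=W-Gv,\qquad G=\X^\top\X .
\end{equation}
They also give $v_j(\hat z_j-\tilde z_j)\ge|v_j|(1-|\tilde z_j|)$. Indeed, this is monotonicity if $|\tilde z_j|=1$, and otherwise $v_j=\hat\beta_j$. Hence $v^\top Gv\le\sum_j|v_j|R_j$. It follows that $\|v\|\le\|R\|/a$ whenever $v$ has at most $q$ non-zero entries.

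\emph{Step 3: all values of $\lambda$.} Let $\lambda^\dagger$ be the largest $\lambda\ge\lambda_*$ with $|Z(\lambda)|\ge\psi$, and put $\lambda^\dagger=\lambda_*$ if there is none. For $\lambda>\lambda^\dagger$, the supports of $\hat\beta$ and $\tilde\beta$ lie in $B\cup Z(\lambda)$ and $B\cup D_1$, which have size at most $C\psi=o(q)$. A Lasso path is continuous and piecewise linear in $\lambda$, with slope $-G_{AA}^{-1}\mathrm{sign}(\beta_A)$ on its active set $A$. Therefore $\|v\|\le\|R\|/a$ and $\|dv/d\lambda\|\le C\sqrt\psi$ on this range.

Put $x=\lambda-\lambda_*+\omega/\lambda_*$, so that $x\le\lambda$. Take $j\in Z(\lambda^\dagger)\setminus(D_1\cup D_2)$ and a value $\lambda\ge\lambda^\dagger$ at which $|\hat z_j|=1$ and $|z_j|\le1-\eta$. If $j\in B$, then (\ref{KKT}) gives $|(Gv)_j|\ge\eta\lambda/2$. If $j\notin B$, it gives $|(Gv)_j|\ge\lambda(1-\bar z_j)-|W_j|\ge3x/4$. In both cases $g_j=(Gv)_j/x$ reaches $\eta/2$ on $[\lambda^\dagger,\infty)$.

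Each $g_j$ vanishes for large $\lambda$, so $\max g_j^2\le2\int|g_jg_j'|$. For every $J$ with $|J|\le q$, we obtain
\[
\sum_{j\in J}\max_{\lambda\ge\lambda^\dagger}g_j^2\le C\int_{\lambda_*}^\infty\Big(\frac{\sqrt\psi\,\|R(\lambda)\|}{x^2}+\frac{\|R(\lambda)\|^2}{x^3}\Big)d\lambda .
\]
By (\ref{ER}), the right side has expectation at most $C\psi/\omega=o(\psi)$. Thus $|Z(\lambda^\dagger)|=o_p(\psi)$. In particular, $\lambda^\dagger=\lambda_*$ with probability tending to one.
\end{proof}

We can now prove the theorem. Over-selection is possible only if $N\ge L^2$ and $N>m_1$. On this event, let $t_1<t_*$ be the entry time of the last relevant variable, with $t_1=0$ if $s=0$. Every variable has $|\hat z_j|=1$ at its entry time. Hence $U(t_1)\subset Z(\lambda_*)$, and the variables in positions $m_1+1,\dots,N$ belong to $F(t_1)\cup Z(\lambda_*)$. Lemmas \ref{lem:count} and \ref{lem:noise} give
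\[
N\le m_1+\frac{\gamma^2}{1+\gamma}s+\{C\eta+o_p(1)\}\psi .
\]
Here $s\le m_1$, $M\le m_1+N^{3/4}$ and $M\le N$, so $\gamma\le\gamma_N$. Multiply by $\rho_N=\{1+\gamma_N^2/(1+\gamma_N)\}^{-1}$, and use $\rho_N(1+\gamma_N)\le4/3$, to get
\[
\rho_NN\le m_1+\{C\eta+o_p(1)\}(m_1+N^{3/4}).
\]
Finally, $N^{3/4}=o(\rho_NN)$ uniformly over $N\ge L^2$. If $\eta$ is small enough in terms of $\delta$, the last display shows that $P(\hat k_*>m_1)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:m0}.}\label{sec:pf2}

The function $x\rho_x$ is increasing for $x>e^4$, since $d\log\rho_x/d\log x\ge-4/\log x$. It therefore suffices to show that some noise variable has entry value above $\lambda_*$ with probability tending to one, for then $m_0<N$.

If there is no such variable, then $\hat\beta(\lambda_*)$ equals the Lasso estimate restricted to $S$. The residual of the restricted estimate is $(\I-P_S)\epsilon+u$, where $u$ depends only on $P_S\epsilon$. With $W_j=x_j^\top(\I-P_S)\epsilon$, optimality requires $|W_j+x_j^\top u|\le\lambda_*$ for all $j\notin S$. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{And55}. So this event has probability at most $P(Q=0)$, where $Q=\sum_{j\notin S}1(|W_j|>\lambda_*)$.

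By (\ref{SRC}), $\sum_{j\in J}\|P_Sx_j\|^2\le bs$ whenever $|J|\le q$. Hence all but at most $bs\log p=o(q)$ noise variables have $\mathrm{Var}(W_j)\ge1-1/\log p$. The Mills ratio then gives $L/C\le EQ\le L$.

Every principal submatrix of $\mathrm{Cov}\{(W_j)_{j\notin S}\}$ of order at most $q-s$ is a Schur complement of a Gram matrix covered by (\ref{SRC}), so its eigenvalues lie in $[a,b]$. The correlations $r_{ij}$ of distinct coordinates therefore satisfy $|r_{ij}|\le r_0=(1-\bar\kappa^{-2})^{1/2}$. Also, for each $i$, at most $C\log^4p$ of them exceed $\log^{-2}p$ in absolute value.

The normal comparison lemma \citep[Theorem 4.2.1]{LLR83} implies that a standard normal pair $(\xi,\xi')$ with correlation $r$, $|r|\le r_0$, satisfies
\[
|\mathrm{Cov}\{1(|\xi|>x),1(|\xi'|>x')\}|\le C|r|\exp\{-\lambda_*^2/(1+|r|)\}\qquad(x,x'\ge\lambda_*).
\]
Since $e^{-\lambda_*^2/2}\le C\lambda_*L/p$, splitting the pairs at $|r_{ij}|=\log^{-2}p$ yields
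\[
\mathrm{Var}(Q)\le L+\frac{CL^2}{\log p}+Cp\log^4p\,\Big(\frac{\lambda_*L}p\Big)^{2/(1+r_0)}=o(L^2),
\]
where we used $L\le\sqrt p$. Chebyshev's inequality gives $P(Q=0)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}.}\label{sec:pf3}

We first construct a noiseless path.

\begin{lemma}\label{lem:design}
Fix $\bar\kappa$ and $\delta$. For all large $M$ and all $\kappa\in[1,\bar\kappa]$, there exist $k\le(1+\delta)\rho_MM$, an $M\times M$ design $\X_0\in\mathcal D(M,M,\kappa)$, a vector $\beta^\circ$ with support $\{1,\dots,k\}$, and a time $t^\circ$, such that on the path of the response $\X_0\beta^\circ$:

(i) every $j\le k$ has a non-zero coefficient at some $t\le t^\circ$;

(ii) every $j>k$ has $\max_{t\le t^\circ}|z_j(t)|<1$ and a non-zero coefficient at some later time.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_M$. If $\gamma\le\delta$, then $1/\rho_M\le1+\delta$, and we take $\X_0=\I$ and $k=M$. Assume that $\gamma>\delta$, so that $(\kappa-1)\log M$ is bounded away from zero. Fix a small $\eta>0$ and let $M\to\infty$. Constants in $O(\eta)$ depend only on $\bar\kappa$.

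\emph{Step 1: parameters.} Put
\[
\kappa'=1+(1-\eta)(\kappa-1),\qquad a=1/\min(\sqrt{\kappa'},4-\eta),\qquad b=\kappa'a,
\]
\[
\zeta=1-\sqrt a,\qquad \nu_2=a^{-1/2}-a^{1/2},\qquad \nu_3=\sqrt{(1-a)(b-1)} .
\]
Then $ab\ge1$, and $\zeta$ is bounded away from $1/2$ from below. With $x=1/a$ we have $\nu_3^2/a=(x-1)(\kappa'-x)/x$. This equals $(\sqrt{\kappa'}-1)^2$ at $x=\sqrt{\kappa'}$ and $3\kappa'/4-3$ at $x=4$. Hence $\nu_3^2/a=\{1+O(\eta)\}\Lambda(\kappa)$.

Let $R=\lfloor M/\log^5M\rfloor$, and define
\[
\chi(u)=\frac{(1-|u|/R)_+}{\pi u}\quad(u\in\mathbb Z+\tfrac12),\qquad T_{rl}=\chi(r+R-\tfrac12-l).
\]
The symbol of this Toeplitz matrix has modulus $|2\sum_{u>0}\chi(u)\sin(u\omega)|$. The sum is a Fej\'er mean of the square wave $\mathrm{sign}\{\sin(\omega/2)\}$, so every submatrix of $T$ has norm at most one. Row $r$ is supported on $r\le l\le r+2R-1$ and sums to zero. Its partial sums are nonnegative and have a unique maximum, at $l=r+R-1$, equal to
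\[
H=\sum_{u>0}\chi(u)=\{1+o(1)\}\frac{\log M}\pi .
\]

\emph{Step 2: three layers.} Set
\[
g_2=2\lceil\log^2M\rceil,\qquad g_1=\Big\lceil\frac{(1+\eta)^2g_2}{\nu_2^2H^2}\Big\rceil,\qquad g_3=\Big\lfloor\frac{(1-\eta)^4\nu_3^2H^2g_2}a\Big\rfloor,\qquad D=\lceil\eta^{-2}\rceil .
\]
We arrange the indices, in order, in three layers of consecutive cells.
\begin{itemize}
\item Layer 1 has $DK+2R-1$ cells of size $g_1$.
\item Layer 2 has $DK$ cells of size $g_2$. They form blocks $B_1,\dots,B_D$ of $K$ cells each.
\item Layer 3 has a cell $(\ell,r)$ of size $g_3$ for each $1/\eta<\ell\le D$ and $1\le r\le K-2R+1$.
\end{itemize}
Here $K\ge2R$ is the least integer for which the total size is at least $M$. All cell sizes are $O(\log^4M)$, so $R=o(K)$ and the total is $M+o(M)$.

Let $k_1$ be the size of layer 1, and let $k$ be the size of layers 1 and 2 together. We have $g_3/g_2=\{1+O(\eta)\}\gamma$. If $\kappa\le1+\eta$, then $\nu_2=\nu_3$ and $g_1/g_2=\{1+O(\eta)\}/\gamma+o(1)$. Otherwise $g_1/g_2=o(1)$. In both cases,
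\[
\frac kM\le\{1+O(\eta)\}\frac{\gamma^{-1}+1}{\gamma^{-1}+1+\gamma}\le(1+\delta)\rho_M
\]
for small $\eta$.

Let $e_j$ be the coordinate vectors. We define vectors $u_j$ and use the columns $x_j=u_j/\|u_j\|$. In layer 1, $u_j=e_j$. For $j$ in the $r$th cell of layer 2, lying in block $B_\ell$, put
\[
u_j=e_j+\frac{(-1)^j\tau_\ell}{\sqrt{g_1g_2}}\sum_{i\le k_1}T_{r,[i]}\,e_i-\frac\zeta{Kg_2}\sum_{i\in B_{\ell-1}}e_i ,
\]
where $[i]$ is the number of the cell of $i$ in layer 1, and $B_0=\emptyset$. For $j$ in cell $(\ell,r)$ of layer 3, put
\[
u_j=e_j+\frac{\sqrt{ab}-1}{g_3}\sum_{i\in(\ell,r)}e_i+\frac{\tau'_\ell}{\sqrt{g_2g_3}}\sum_{i\in B_\ell}T_{r,[i]}\,e_i ,
\]
where $[i]$ is now the number of the cell of $i$ within $B_\ell$. The constants $\tau_\ell\in(0,\nu_2]$ and $\tau'_\ell\in(0,\nu_3]$ are chosen in Step 4. The norm $\|u_j\|$ depends only on the layer and on $\ell$, and $1\le\|u_j\|^2\le1+O(\log^{-2}M)$.

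\emph{Step 3: the condition number.} Let $V_1$ be the coordinate space of layer 1. Split that of layer 2 into three orthogonal parts: $V_2$, the vectors that sum to zero on each cell; $V_3$, those that are constant on cells and sum to zero on each block; and $V_4$, those that are constant on blocks. Split that of layer 3 into $V_5$, the vectors constant on cells, and its orthogonal complement $V_6$.

The matrix with columns $u_j$ preserves $V_1\oplus V_2$, $V_3\oplus V_5$, $V_4$ and $V_6$. This is because the signs $(-1)^j$ cancel within each cell of layer 2 and the rows of $T$ sum to zero. On $V_6$ the matrix is the identity. On $V_4$ it is the identity minus $\zeta$ times a shift, so its singular values lie in $[1-\zeta,1+\zeta]\subset[\sqrt a,\sqrt b]$.

On the other two spaces, singular value decompositions reduce it to the scalars $1$ and $\sqrt{ab}$ and to blocks
\[
\begin{pmatrix}1&\nu\\0&1\end{pmatrix}\ \ (0\le\nu\le\nu_2),\qquad
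\begin{pmatrix}1&\nu\\0&\sqrt{ab}\end{pmatrix}\ \ (0\le\nu\le\nu_3).
\]
The Gram matrices of these blocks have determinants $1$ and $ab$, and traces at most $a+1/a$ and $a+b$, respectively. Their eigenvalues therefore lie in $[a,b]$. After normalizing the columns, the condition number of the whole Gram matrix is at most $\kappa'\{1+O(\log^{-2}M)\}\le\kappa$.

We delete surplus columns of layer 3 so that exactly $M$ columns remain. This does not increase the condition number. The resulting matrix is $\X_0$. A noiseless path depends only on the Gram matrix and the coefficients, so $\X_0$ can be replaced by a square matrix at the end.

\emph{Step 4: each cell touches the boundary.} For $0\le\xi\le\eta/2$, choose $\tau_\ell$, $h_\ell$ and $\tau_\ell'$, in this order, to satisfy
\begin{align*}
\tau_\ell H\sqrt{g_1/g_2}&=(1+\xi)\|u_j\|,\qquad h_\ell=\|u_j\|+\zeta h_{\ell-1} &&(j\in B_\ell),\\
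\tau'_\ell h_\ell H\sqrt{g_2/g_3}&=(1+\xi)\|u_j\| &&(j\in(\ell,r)),
\end{align*}
where the recursion starts from zero. We have $\zeta h_\ell\le\{1+o(1)\}\zeta/(1-\zeta)<1$, and $h_\ell\ge(1-\eta)/\sqrt a$ for $\ell>1/\eta$. At $\tau_\ell=\nu_2$ and $\tau'_\ell=\nu_3$, the left sides of their equations are at least $1+\eta$. The ratios $\tau_\ell/\|u_j\|$ and $\tau'_\ell/\|u_j\|$ are strictly increasing. Hence the equations have unique solutions in the required ranges, and these are continuous in $\xi$.

Let $\vartheta$ equal $1$ on layer 1, $h_\ell$ on $B_\ell$, and $0$ on layer 3. For $i\le k$, let $\vartheta^{(i)}$ agree with $\vartheta$ in the first $i$ coordinates and vanish elsewhere. The columns $x_1,\dots,x_i$ span the first $i$ coordinates, and $\vartheta^{(i)}$ is the unique vector in their span with $x_l^\top\vartheta^{(i)}=1$ for all $l\le i$. For $j>i$, the value $x_j^\top\vartheta^{(i)}$ is as follows.
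\begin{itemize}
\item It is zero if $j$ is in layer 1, and it lies in $(-1,0]$ if $i$ and $j$ are both in layer 2.
\item Otherwise it is a multiple of a linearly interpolated partial sum of a row of $T$. Its absolute value is at most $1+\xi$, with equality for exactly one $i$. This index is common to the cell of $j$, and we call it the peak of the cell.
\end{itemize}
Different cells have different peaks. The peaks of layer 2 lie in layer 1, and those of layer 3 lie in layer 2.

\emph{Step 5: each cell enters.} Consider the Lasso with $\lambda=1$ and response $y_i=A_0\sum_{l\le i}x_l$, for $i\le k$. First let $\xi=0$. Choose $A_0$ so large that each $y_i-\vartheta^{(i)}$ is a combination of $x_1,\dots,x_i$ with positive coefficients. By Step 4, these coefficients satisfy the optimality conditions, with residual $\vartheta^{(i)}$.

For designs of full column rank, the solution is continuous in the design and the response. We can therefore fix $\xi>0$ so small that, for every $i$, the first $i$ coefficients remain positive and all slack constraints remain slack.

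Let $i$ be the peak of a cell. Beyond the first $i$ variables, only members of this cell can have non-zero coefficients. At least one of them does, since otherwise the residual would be $\vartheta^{(i)}$, which is now infeasible.

Symmetry shows that all of them do. In layer 3, exchanging the coordinates of two columns in a cell exchanges those columns and fixes the other columns and $y_i$. In layer 2, the same holds for two indices of equal parity in a cell, since then $y_i\in V_1$. Finally, pair consecutive indices $j,j'$ within each cell of layer 2. Let $O$ be the isometry that fixes $V_1$, sends $e_j$ to $-e_{j'}$ in layer 2, and sends $e_j$ to $-e_j$ in layer 3. Then $Ox_j=-x_{j'}$ in layer 2 and $Ox_j=-x_j$ in layer 3. By uniqueness, the absolute coefficients are constant on the cell.

The same isometry fixes the residual of every response in $V_1$. For such responses, $z_j=0$ throughout layer 3.

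\emph{Step 6: one path.} Put $\beta_i^\circ=A^{-2i}$ for $i\le k$, and let $A\to\infty$ with everything else fixed. At $t=A^{2i+1}$,
\[
t\X_0\beta^\circ=\sum_{l\le i}A^{2(i-l)+1}x_l+O(1/A).
\]
If a coefficient is positive, adding a positive multiple of its column to the response increases that coefficient and changes nothing else. The solution is also Lipschitz in the response. Hence, for large $A$, every coefficient that is non-zero for $y_i$ is non-zero on the path at this time.

Put $t^\circ=A^{2k_1+1}$. For $t\le t^\circ$, the vector $t\X_0\beta^\circ$ is within $O(1/A)$ of $V_1$, so $z_j(t)=O(1/A)$ in layer 3. Together with Step 5, this proves (i) and (ii) for large $A$.
\end{proof}

We now add noise. For later use we take $J\ge1$ copies of $\X_0$, with $JM\le p$. The theorem is the case $J=1$. Let
\[
\X=\mathrm{diag}(\X_0,\dots,\X_0,\I_{p-JM}),\qquad \beta^{(0)}=\Theta\,(\beta^\circ,\dots,\beta^\circ,0),\qquad \Theta=C_0\sqrt{\log p}.
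\]
The Lasso separates over the diagonal blocks. Properties (i) and (ii) involve finitely many non-zero coefficients and strict inequalities on a compact interval. They therefore persist, at the same times, under all sufficiently small perturbations of the response.

With probability at least $1-\delta/4$, we have $\|\epsilon\|_\infty\le\sqrt{2\log(4p/\delta)}$. Take $C_0$ large, depending only on $\X_0$, $\beta^\circ$ and $\delta$. On this event, (i) and (ii) hold in every copy for the response $\y/\Theta$, and the variables of the identity block enter after all the others.

Let $\Omega$ be the set of responses for which the support of $\beta^{(0)}$ takes the first $Jk$ positions and the other variables of the copies take the next $J(M-k)$. We have shown that $P_0(\Omega)\ge1-\delta/4$. Obtain $\beta^{(1)}$ by giving those $J(M-k)$ variables a positive coefficient so small that the total variation distance between $P_0$ and $P_1$ is at most $\delta/4$. Then $P_1(\Omega)\ge1-\delta/2$.

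On $\Omega$, we have $m_0=m_1=s=Jk$ under $\beta^{(0)}$, and $m_0=m_1=s=JM$ under $\beta^{(1)}$. For any cut-off,
\[
P_0(\hat k>m_1)+P_1(m_0=JM,\hat k\le Jk)\ge P_0(\Omega,\hat k>Jk)+P_0(\Omega,\hat k\le Jk)-\delta/4\ge1-\delta .
\]
This proves (\ref{lower}). \qed

\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:moderate}.}\label{sec:pf4}

Theorems \ref{thm:m1} and \ref{thm:m0} with $L=\sqrt M$ give $\liminf r^*/\rho_M\ge1-\delta$. Conversely, $\mathcal D(p,p,\kappa)\subset\mathcal D(p,q,\kappa)$. If $\delta<1-2\alpha$, then (\ref{lower}) shows that a cut-off with $P_0(\hat k>m_1)\le\alpha$ has $P_1(m_0=M,\hat k\le k)>\alpha$. Hence $r^*\le k/M\le(1+\delta)\rho_M$. Letting $\delta\to0$ gives $r^*/\rho_M\to1$. By (\ref{rho}), $\rho_M\to1$ exactly when $(\kappa-1)\log M\to0$. This proves Corollary \ref{cor:minimax}.

For Corollary \ref{cor:moderate}, choose $M_1$ so large that Lemma \ref{lem:design} applies and $(1+\delta)\rho_{M_1}\le\delta$. Use $J=M/M_1$ copies of the resulting design in the argument above. The constant $C_0$ does not depend on $J$ or $p$, which gives the bound on the coefficients. \qed

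\end{document}
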